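# Local Traffic Capacity of a Three-ONU, Two-Wavelength PON and the Rauzy Gasket

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability conditions for multiserver polling systems are known when either the grants or the number of servers per queue are limited. A WDM passive optical network with tunable transmitters has both limits. Antunes, Fricker, Robert and Roberts found its capacity intractable even with three optical network units (ONUs) and two wavelengths. For this network we determine the capacity of one ONU when each of the other two is saturated or silent. Under periodic polling it is given by a subtractive algorithm applied to the three visit times. Below this threshold the queue is stable for all stationary ergodic traffic. Above it the queue is unstable for Poisson traffic whose packet sizes have a density. The threshold is discontinuous and, in a precise sense, has no closed form. Random polling, by contrast, has a capacity given by a rational function. Periodic polling is never better and can lose almost half of that capacity. It matches random polling at all three ONUs exactly when the normalized visit times lie in the Rauzy gasket, a fractal of zero area, or in an explicit countable set.

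## 1. Introduction

In a passive optical network (PON) with wavelength division multiplexing (WDM), the ONUs take turns to transmit on a few upstream wavelengths. Each turn is bounded by a maximum grant, so that a user keeps some bandwidth when others overload the network. An ONU with one tunable transmitter can use only one wavelength at a time. The network is therefore a multiserver polling system with both grant limits and server limits.

Antunes, Fricker, Robert and Roberts [1] give exact stability conditions when only one of these limits is present. The conditions are linear in the loads and are the same for periodic and random polling. With both limits, they describe even a toy example with three ONUs, two wavelengths and no switch overhead as intractable (see also [2]), and turn to a large system approximation.

We ask how far their exact results can be extended to this example. We study its simplest capacity question: what load can one ONU carry when each of the others either fills all its grants or sends nothing? With saturated neighbours, this is the local stability problem of [1]. With silent neighbours and positive overheads, it gives the point where the stability region of the whole network meets a coordinate axis.

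**Related work.** Fricker and Jaibi [3] obtained the capacity of multiserver polling with grant limits, including local stability. Server limits were introduced by Borst and van der Mei [4], and Down [5] treated them under unlimited service. We know of no earlier exact solution of the present problem. Piecewise defined maps have been used to study single server polling by MacPhee *et al.* [6] and by Fernandes and Pires [7]. Those papers concern the periodicity of the visit sequence rather than the value of the capacity.

The algorithm we need is due to Arnoux and Rauzy [8]. Its exceptional set, the Rauzy gasket [9], also arises for interval exchanges, plane sections of periodic surfaces [10, 11] and tiling billiards [12]. The induction in Section 5.1 follows the pattern known for Arnoux–Rauzy interval exchanges [11, Proposition 3.1], and we claim no new fact about those maps. Our contribution is to find this structure in the polling system and to derive its consequences for capacity.

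*Exact capacity without a closed form.* When all grants are full, the wavelengths follow one of at most two service patterns, selected by their offset in time. Under the traffic condition (H) below, partial grants keep changing this offset until the queue falls into a pattern that serves it too slowly. The capacity is thus that of the worse pattern. We compute both patterns and deduce that no formula of the kind found in [1] can give this capacity exactly.

Section 2 describes the model and the algorithm. Section 3 derives the capacities from two results on visit rates, and Section 4 shows that there is no closed form. The visit rate results are proved in Section 5. Section 6 gives examples and Section 7 concludes.

## 2. The polling system

### 2.1 Notation and assumptions

There are three ONUs and two wavelengths. Throughout, $\{i,j,k\}=\{1,2,3\}$. ONU $i$ has one queue, one transmitter, a grant limit $d_i>0$ and an overhead $\Delta_i\ge0$. Its backlog is the work, in seconds of transmission, that has arrived and has not been granted.

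A visit that finds backlog $W$ grants $\min(W,d_i)$. It holds the wavelength and the transmitter for time $\min(W,d_i)+\Delta_i$. Packets may be split between grants. We call the end of a visit a *completion*.

Under *periodic* polling, each wavelength follows a cyclic order and skips an occupied ONU. Whatever the orders, it therefore moves to the ONU that was unattended. Under *random* polling, it chooses that ONU or the one it has just served, each with probability $1/2$, independently of the traffic and of earlier choices. If two completions are simultaneous (a *tie*), wavelength 1 moves first.

Each ONU $j\in\{2,3\}$ is either *saturated*, with infinite backlog, or *silent*, with no traffic and $\Delta_j>0$. Its visits have constant length $m_j=d_j+\Delta_j$ or $m_j=\Delta_j$, respectively. Put $m_1=d_1+\Delta_1$ and $m=(m_1,m_2,m_3)$. A visit to ONU 1 is *full* if it grants $d_1$ and *short* otherwise.

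The work $A(s,t]$ arriving at ONU 1 is stationary and ergodic with finite intensity $\rho_1$. Its backlog is $W(t)$. The queue is *stable* if $(W(t))_{t\ge0}$ is tight, and *unstable* if $W(t)/t$ almost surely has a positive limit. *Poisson traffic* means Poisson arrivals of packets with i.i.d. positive sizes. For instability under periodic polling we assume:

**(H)** The traffic is Poisson, and at least one of the following holds.

- **(H1)** The packet size law has a nonzero absolutely continuous component.
- **(H2)** $\Delta_1=0$ and $m_2/m_3$ is irrational.

Condition (H2) allows packets of fixed size.

### 2.2 Offset between the wavelengths

First consider two clocks, labelled 2 and 3, that ring with periods $a_2$ and $a_3$. Write $(j,r)$ for the state in which clock $j$ has residual time $r$ and the other clock $k$ has just restarted. The state after the next ring is

$$
G_a(j,r)=\begin{cases}(k,\;a_k-r)&\text{if } r<a_k\quad(j\text{ rings}),\\ (j,\;r-a_k)&\text{if } r>a_k\quad(k\text{ rings}).\end{cases}\tag{1}
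$$

The coordinate $z(2,r)=r-a_3$, $z(3,r)=a_2-r$ identifies the states with the interval $(-a_3,a_2)$, up to endpoints, and preserves length. It increases by $a_2$ when clock 2 rings and decreases by $a_3$ when clock 3 rings. In this coordinate, $G_a$ is the rotation by $a_2$ modulo $a_2+a_3$.

While ONU 1 is attended, the other wavelength has a *position* $y=(j,r)$: it is at ONU $j$ with residual visit time $r$. Under periodic polling it alternates between ONUs 2 and 3. Its position thus moves at unit speed on a circle $Y$ of length $m_2+m_3$, and we write $y+v$ for the position after time $v$.

When the visit to ONU 1 ends, the released wavelength starts a visit to the unattended ONU. The next completion starts a new visit to ONU 1. Hence a visit of length $v$ starting at position $y$ is followed by one starting at

$$
G(y+v),\qquad G=G_{(m_2,m_3)}.\tag{2}
$$

In particular, $F(y)=G(y+m_1)$ is, up to finitely many points, a bijection of $Y$ that preserves length.

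A *cycle* is the interval between the starts of two successive visits to ONU 1. Its length is determined when it begins and is at most $m_1+\min(m_2,m_3)$. Among three successive starts, two are completions at the same ONU. Two successive cycles therefore last at least $\min(m_2,m_3)$ in total.

### 2.3 A subtractive algorithm

Start from $m$ and repeat the following step as long as possible:

> If $m_i>m_j+m_k$, replace $m_i$ by $m_i-m_j-m_k$.

The step is undone by the matrix $M_i$ that replaces coordinate $i$ by the sum of all three coordinates. Suppose the algorithm stops at $m^*$ after steps $i_1,\dots,i_n$. Then $m=Bm^*$, where $B=M_{i_1}\cdots M_{i_n}$. With $\mathbf 1=(1,1,1)$, set

$$
w=\min_i\,(m_j^*+m_k^*-m_i^*),\qquad b=B\mathbf 1,\qquad q=m-wb.
$$

Since $0\le w\le\min_i m_i^*$, the vector $q=B(m^*-w\mathbf 1)$ is nonnegative.

Let $\mathcal G$ be the set of positive vectors for which the algorithm never stops, or stops with $w=0$. Its complement is the disjoint union of the open *holes* $B\mathcal T$, where $\mathcal T$ is the cone defined by the strict triangle inequalities. We call $m$ *central* if $q=0$. Each hole contains one central ray.

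Let $\Sigma=\{m>0:m_1+m_2+m_3=1\}$. The set $\mathcal G\cap\Sigma$, together with the three sides of $\Sigma$, is the *Rauzy gasket*. It has zero area [9, 10] and Hausdorff dimension greater than $1.19$ [13].

Define

$$
\mathcal P(m)=\begin{cases}\{m\}&\text{if } m\in\mathcal G\text{ or } m\text{ is central},\\ \{b,q\}&\text{otherwise},\end{cases}
$$

and, for a nonzero vector $p\ge0$,

$$
\nu_i(m,p)=\frac{2(p_j+p_k)}{m_1(p_2+p_3)+m_2(p_1+p_3)+m_3(p_1+p_2)}.\tag{3}
$$

For fixed $m$, the vector $\nu(m,p)$ determines $p$ up to a scalar. Since the denominator is linear and positive, $\nu(m,p+p')$ is a convex combination of $\nu(m,p)$ and $\nu(m,p')$ with positive weights.

## 3. Traffic capacity

### 3.1 Visit rates

A *run* is a trajectory in which every new visit to ONU $i$ lasts $m_i$. A visit to ONU $i$ that is in progress at time 0 may have any residual time in $(0,m_i]$. Let $n_i(s,t]$ count the completions at ONU $i$. The next two propositions are proved in Section 5.

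**Proposition 1.** *Consider periodic polling.*

*(a) Every run has a type $p\in\mathcal P(m)$ such that, for all $i$, $\varepsilon>0$ and $0\le s\le t$,*

$$
|n_i(s,t]-\nu_i(m,p)(t-s)|\le\varepsilon(t-s)+C,\tag{4}
$$

*where $C$ depends only on $m$ and $\varepsilon$. If the algorithm stops, one can take $\varepsilon=0$.*

*(b) For each $p\in\mathcal P(m)$ there is a nonempty open arc $J\subset Y$ such that every run beginning with a full visit to ONU 1 at a position in $J$ has type $p$.*

**Proposition 2.** *Under random polling, for each $\varepsilon>0$ there is $C$ such that, for a run from any initial state,*

$$
\mathbb P\big(|n_1(0,t]-\nu_1(m,m)t|>\varepsilon t\big)\le Ce^{-t/C}.
$$

### 3.2 Periodic polling

The following is the main result.

**Proposition 3.** *Let each of ONUs 2 and 3 be saturated or silent, and put*

$$
c=d_1\min_{p\in\mathcal P(m)}\nu_1(m,p).\tag{5}
$$

*Under periodic polling, from every initial state, ONU 1 is stable if $\rho_1<c$. Under (H), it is unstable if $\rho_1>c$.*

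*Proof.* Suppose $\rho_1<c-\varepsilon$. Let $s$ be the last time in $[0,t]$ at which a short visit starts, or 0 if there is none. Just after $s$ the backlog is at most $W(0)$, and the wavelengths follow a run until $t$. By (4),

$$
W(t)\le W(0)+C+\sup_{0\le s\le t}\big(A(s,t]-(c-\varepsilon)(t-s)\big).
$$

As in Loynes' argument [14], the supremum is stochastically bounded by $\sup_{u\ge0}(A(-u,0]-(c-\varepsilon)u)$. This is finite by the ergodic theorem, which proves stability.

Now assume (H) and $\rho_1>c$. Let $p$ attain the minimum in (5), and let $J$ be its arc. By (4) and the law of large numbers, there is a level $W_0$ with the following property. If a visit to ONU 1 starts at a position in $J$ with backlog at least $W_0$, then with probability at least $1/2$ no later visit is short.

We claim that from the start of any short visit this situation is reached within a bounded number of cycles, with probability bounded below uniformly in the past.

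*Case (H1).* The convolution square of a nonzero bounded integrable nonnegative function is continuous and positive on some interval. Further convolution powers are positive on arbitrarily long intervals. So there are integers $\ell,h\ge1$ such that the law of the total size of $\ell$ packets dominates a positive multiple of Lebesgue measure on $(hd_1-d_1/2,\,hd_1)$.

Call a cycle *clear* if it begins with a short visit and lasts at least $\min(d_1,m_2,m_3)/2$. If the current cycle is not clear and has no arrivals, the next one is clear.

Consider a clear cycle ending at position $y$. Require that exactly $\ell$ packets arrive during it, with total size $hd_1-U$ where $0<U<d_1/2$. Require also that none arrive in the next $h-1$ cycles. This event, with $U\in du$, has probability at least a positive constant times $du$. There follow $h-1$ full visits and one visit of length $m_1-U$. The last of these begins a new clear cycle. By (2), that cycle ends at

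$$
y'=F\big(F^{h-1}(y)-U\big).\tag{6}
$$

Repeat this $n$ times. On the resulting event, the law of the final position dominates a constant, depending on $n$, times the $n$-step law of the chain (6) with independent uniform variables $U$.

After one step this chain has a density bounded independently of $y$. The map $F$ acts on $L^2(Y)$ as an isometry fixing constants. Convolution with the law of $-U$ multiplies every nonconstant Fourier mode by a factor of modulus at most some $\kappa<1$. The density therefore converges to the uniform density in $L^2$, uniformly in $y$.

For a fixed large $n$, we thus reach a clear cycle ending in $J$ with probability bounded below. With probability bounded below, at least $W_0$ work arrives during that cycle.

*Case (H2).* As long as nothing arrives, further visits to ONU 1 have length zero, and positions evolve under $G$. This is an irrational rotation in the coordinate $z$. A cycle starting at $(j,r)$ has length $\min(r,m_k)$. Shrink $J$ so that this length is bounded below on $G^{-1}J$. Every orbit enters $G^{-1}J$ within a bounded number of steps. Require no arrivals until then, and at least $W_0$ work in the following cycle. This proves the claim.

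By repeated trials, the total number of short visits is almost surely finite. After the last one the wavelengths follow a run of some type $p'$, so

$$
W(t)/t\longrightarrow\rho_1-d_1\nu_1(m,p')\ge0.
$$

A zero limit would require $p'\ne p$. The algorithm then stops, so (4) holds with $\varepsilon=0$, and $W\ge0$ forces $A(0,t]-\rho_1t$ to be bounded below. For a centred compound Poisson process this has probability zero. ∎

### 3.3 Random polling

**Proposition 4.** *Let each of ONUs 2 and 3 be saturated or silent, and put*

$$
\bar c=d_1\nu_1(m,m)=\frac{d_1}{m_1+m_2m_3/(m_2+m_3)}.\tag{7}
$$

*Under random polling, ONU 1 is stable if $\rho_1<\bar c$. With Poisson traffic it is unstable if $\rho_1>\bar c$.*

*Proof.* For each integer $s$, consider the run that starts from the actual state at time $s$ and uses the same routing choices. Fix $\varepsilon,\eta>0$. Proposition 2 and a union bound give a constant $C$, independent of $t$, with the following property. With probability at least $1-\eta$, each of these runs with $s\le t$ grants at least $(\bar c-\varepsilon)(t-s)-C$ during $(s,t]$. Apply this at the first integer after the start of the last short visit; if that integer exceeds $t$, no service bound is needed. Stability follows as before.

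If $\rho_1>\bar c$, Proposition 2 and the law of large numbers give a backlog $W_0$ above which, whatever the state of the wavelengths, no further visit is short with probability at least $1/2$. Poisson traffic takes the backlog above $W_0$ within one unit of time with probability bounded below. So almost surely the system eventually coincides with one of the runs above, and $W(t)/t\to\rho_1-\bar c$. ∎

## 4. Limits of closed form analysis

### 4.1 Periodic versus random polling

Write

$$
\phi_i(m)=\min_{p\in\mathcal P(m)}\nu_i(m,p),\qquad\bar\phi_i(m)=\nu_i(m,m).
$$

Then $d_i\phi_i$ and $d_i\bar\phi_i$ are the two capacities when ONU $i$ plays the role of ONU 1.

**Proposition 5.**

*(a) We have $\bar\phi_i/2<\phi_i\le\bar\phi_i$, and the constant $1/2$ is best possible.*

*(b) We have $\phi_i(m)=\bar\phi_i(m)$ for all three $i$ if and only if $m\in\mathcal G$ or $m$ is central.*

*(c) For almost every $m$, $\phi_i(m)<\bar\phi_i(m)$ for all three $i$.*

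*(d) Each $\phi_i$ is discontinuous at every central vector.*

*Proof.* If $\mathcal P(m)=\{m\}$, equality is immediate. Otherwise $m=wb+q$, with $w>0$ and $b,q$ not proportional. Then $\nu(m,m)$ lies strictly between the distinct vectors $\nu(m,b)$ and $\nu(m,q)$. This proves (b) and the upper bound in (a). For the remaining claims it suffices to take $i=1$.

Every type occurs in some run, so the bound on cycle lengths gives

$$
\frac1{\phi_1}\le m_1+\min(m_2,m_3)<2m_1+\frac{2m_2m_3}{m_2+m_3}=\frac2{\bar\phi_1}.
$$

For $m=(\eta,1,1)$ with $\eta<1$, we have $\phi_1/\bar\phi_1=(1+2\eta)/(2+\eta)$. This tends to $1/2$ as $\eta\to0$, proving (a).

Within a hole, $b$ is fixed. As functions of $m_1$, the quantities $1/\nu_1(m,b)$ and $1/\bar\phi_1(m)$ are affine with slopes $1/2$ and $1$. They therefore differ almost everywhere. Where they differ, $\bar\phi_1$ lies strictly between $\nu_1(m,b)$ and $\nu_1(m,q)$. Since $\mathcal G$ is a null set, (c) follows.

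For (d), by scaling it is enough to consider $b=B\mathbf 1$. Let $q$ range over $B(0,1,1)$, $B(1,0,1)$ and $B(1,1,0)$. These vectors form a basis and $\nu_1(b,\cdot)$ is not constant, so the three values $\nu_1(b,q)$ are not all equal. The vectors sum to $2b$, so one of them satisfies $\nu_1(b,q)<\nu_1(b,b)$. For $\eta>0$ we have $\mathcal P(b+\eta q)=\{b,\eta q\}$. Hence $\phi_1(b+\eta q)\to\nu_1(b,q)<\phi_1(b)$ as $\eta\to0$. ∎

### 4.2 Absence of a closed form

Fix an o-minimal expansion of the real field, and call its definable sets and functions *tame*. The reader may take $\mathbb R_{\mathrm{an},\exp}$ [15]. A tame set is then one described by a finite formula built from polynomials, exponentials, analytic functions restricted to compact boxes, inequalities, logical connectives and quantifiers over the reals. This allows logarithms, minima, case distinctions and solutions of implicit equations in these functions. For a fixed network size, the stability conditions in [1] are all tame, including the mean field conditions.

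We use one consequence of $C^1$ cell decomposition [16]: a tame subset of the plane with zero area is a finite union of points and $C^1$ arcs.

A *closed form* is a function obtained by finitely many compositions of tame functions and the integer part function. This class contains sawtooth and trigonometric functions, so infinitely many discontinuities do not alone exclude a closed form.

**Proposition 6.** *The restriction of $\phi_1$ to $\Sigma$ is not a closed form.*

*Proof.* For any closed form $g$, the set $\Sigma$ has a countable partition into tame sets on each of which $g$ is tame. This follows by induction on the construction of $g$. For composition with a tame function, take the common refinement of the partitions for its arguments. For an integer part, split each piece according to its value.

If $\phi_1$ were a closed form, then, since $\bar\phi_1$ is rational, the set

$$
E=\{m\in\Sigma:\phi_1(m)=\bar\phi_1(m)\}
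$$

would be a countable union of tame sets. By Proposition 5(c) and homogeneity, $E$ has zero area. It would thus be a countable union of points and $C^1$ arcs, and have Hausdorff dimension at most 1. But $E$ contains $\mathcal G\cap\Sigma$, whose dimension exceeds $1.19$. ∎

**Corollary 1.** *Consider three ONUs and two wavelengths under periodic polling.*

*(a) With saturated neighbours and no overhead, $c$ is not a closed form in $(d_1,d_2,d_3)$.*

*(b) With silent neighbours, $c$ is not a closed form in $(d_1,\Delta_1,\Delta_2,\Delta_3)$.*

*(c) For independent Poisson inputs with exponential packet sizes of mean 1, the set of parameters $(\rho_i,d_i,\Delta_i)_{i\le3}$, with loads $\rho_i\ge0$, for which all queues are stable is not tame.*

*Proof.* In (a), $c=m_1\phi_1(m)$ with $m=d$. In (b), take $d_1=\Delta_1=m_1/2$ and $\Delta_j=m_j$ for $j=2,3$, so that $c=m_1\phi_1(m)/2$. If the set in (c) were tame, so would be the supremum of the stable loads $\rho_1$ when $\rho_2=\rho_3=0$. By Proposition 3, this contradicts (b). ∎

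## 5. Proof of visit rate convergence

Both wavelengths are always engaged in a visit, so every run satisfies

$$
\sum_i m_i\,n_i(s,t]=2(t-s)+O(1).\tag{8}
$$

Constants in this section do not depend on the run or on the window $(s,t]$.

### 5.1 Proof of Proposition 1

For the counts $n_i$ in a window, put

$$
x_i=\tfrac12(n_j+n_k-n_i),\qquad\text{so that}\qquad n_i=x_j+x_k.
$$

Two successive completions never occur at the same ONU, so $x_i\ge-1/2$. By (8), it suffices for (4) to show that $x$ is within distance $\varepsilon(t-s)+C$ of the line $\mathbb Rp$. Until Step 5 we consider only runs without ties.

**Step 1: the algorithm stops at once.** Relabel the ONUs so that $m_1$ is largest. Then

$$
w=m_2+m_3-m_1,\qquad b=\mathbf 1,\qquad q_i=m_i-w.
$$

We have $q_1=q_2+q_3$, and $m_1=m_k+q_j$ whenever $\{j,k\}=\{2,3\}$.

Let a wavelength $\alpha$ start a visit to ONU 1 at time 0, while the other wavelength $\beta$ has position $(j,r)$. At time $r<m_1$, wavelength $\beta$ moves to $k$. It stays there until $r+m_k$.

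*Suppose $q_j<r<m_j$.* Then $r+m_k>m_1$, so $\alpha$ moves to $j$ at time $m_1$. Wavelength $\beta$ completes next, at $r+m_k<m_1+m_j$, and moves to ONU 1. The new position is $(j,\;q_j+m_j-r)$, which is in the same range. Every cycle therefore has one completion at each ONU, and $x$ stays within bounded distance of $\mathbb R\mathbf 1$.

*Suppose $0<r<q_j$.* Then $r+m_k<m_1$, so $\beta$ returns to $j$ and stays until $m_1+w+r$. At time $m_1$, wavelength $\alpha$ moves to $k$ and stays until $m_1+w+q_k$. The earlier of these two completions ends the cycle. The new position is $(k,q_k-r)$ if $r<q_k$, and $(j,r-q_k)$ if $r>q_k$.

This second range is thus also invariant, and on it the positions follow the clock map (1) with periods $q_2,q_3$. Each cycle has one completion at every ONU, and one more at the ONU whose clock rings. Suppose the clocks ring $K_2$ and $K_3$ times over some consecutive cycles. The coordinate $z$ gives

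$$
|K_2q_2-K_3q_3|\le q_2+q_3,
$$

also when one of $q_2,q_3$ is zero. The counts over these cycles give $x=(K_2+K_3,K_3,K_2)$. Each coordinate differs by at most 1 from that of $(K_2+K_3)\,q/q_1$.

Incomplete cycles contribute $O(1)$. The first range is empty exactly when $w=0$, and the second exactly when $q=0$. In either case the remaining type is proportional to $m$. This proves (a) in the present case.

**Step 2: one step of the algorithm.** Suppose $m_i>m_j+m_k$ and write $m=M_im'$. Drop a bounded initial part of the run, so that it begins with a visit to ONU $i$. Now cut out the first $m_j+m_k$ seconds of every visit to ONU $i$.

During each cut, the other wavelength completes one visit to $j$ and one to $k$, and returns to the same position. What remains is therefore a run for $m'$. Counts in corresponding windows satisfy

$$
n_i=n_i'+O(1),\qquad n_j=n_j'+n_i'+O(1),\qquad n_k=n_k'+n_i'+O(1).
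$$

Equivalently, $x=M_ix'+O(1)$. After $\ell$ steps, with $B_\ell=M_{i_1}\cdots M_{i_\ell}$,

$$
x=B_\ell\,x^{(\ell)}+O(1),\tag{9}
$$

where the constant depends on $m$ and $\ell$. If the algorithm stops, Step 1 puts $x$ within bounded distance of $\mathbb Rb$ or of $\mathbb Rq$, with the same choice for every window. This is (a) with $\varepsilon=0$.

**Step 3: the algorithm does not stop.** Since $x^{(\ell)}_i\ge-1/2$, equation (9) puts $x$ within bounded distance of the cone $B_\ell\mathbb R_+^3$, which contains $m$. These cones shrink to a ray [11, Proposition 2.1]. We recall the argument.

Each index occurs infinitely often. Otherwise its coordinate would eventually be a positive constant, and each later step would lower the sum of the coordinates by at least that constant. The sequence of indices thus contains infinitely many disjoint blocks $i\,j^h\,k$ with $h\ge1$. Up to relabelling, the matrix of such a block is

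$$
M_1M_2^hM_3=\begin{pmatrix}2h+2&h+2&h+1\\2h&h+1&h\\1&1&1\end{pmatrix}.
$$

Entries in each row are within a factor 2 of each other, so the image of the positive cone has diameter at most $\log4$ in Hilbert's projective metric. By Birkhoff's theorem [17], a positive matrix whose image has diameter $D$ contracts this metric by the factor $\tanh(D/4)$. The other matrices do not expand it. The diameters of the cones therefore tend to zero.

Since $\|x\|=O(t-s+1)$, taking $\ell$ large proves (4) with $p=m$.

**Step 4: arcs.** Positions are defined in the same way at the start of a visit to any ONU. For $m^*$, Step 1 gives an open arc of each type at the ONU with the longest visits.

Such an arc yields one at any other ONU. Only countably many initial positions lead to ties, so choose a run without ties that starts in the arc. Follow it to the start of a visit to the desired ONU. A small change $\eta$ in the initial residual time shifts the completions of one wavelength by $\eta$ and preserves their order up to that point. It changes the final position by $\pm\eta$, so these final positions fill an arc.

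The cut in Step 2 preserves the position at the start of a visit to ONU $i$. An arc at ONU $i$ for $m'$ is thus also an arc for $m$. Induction proves (b).

**Step 5: ties.** Shorten the initial residual time of wavelength 1 by a small $\eta>0$, avoiding the countably many values that give ties. On any fixed horizon, for small $\eta$, completions occur in the same order as in the original run. Choose a sequence $\eta\to0$ along which the type is constant. Inequality (4) passes to the limit because its constant is independent of the run. If the original run starts in the open arc $J$, so do the perturbed runs, after a shift of the time origin. ∎

### 5.2 Proof of Proposition 2

We use the entropy argument familiar for random walks with subexponential growth; see [18].

Observe the run at completions. Its state is $(i,j,r)$ if a visit to $i$ ends while the other wavelength has residual time $r$ at $j$. Over $n$ completions there are finitely many routing choices. By the perturbation in Step 5, we may therefore assume $r\notin\mathbb Zm_1+\mathbb Zm_2+\mathbb Zm_3$.

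Let $S$ give the next state when the wavelength stays at $i$. This is the clock map for the pair $\{i,j\}$, so it is a bijection. Let $R(i,j,r)=(k,j,r)$. The laws of successive states satisfy

$$
\mu_{\ell+1}=S\big(\tfrac12\mu_\ell+\tfrac12R\mu_\ell\big).
$$

Writing $H$ for Shannon entropy, Pinsker's inequality gives

$$
H(\mu_{\ell+1})-H(\mu_\ell)\ge\tfrac18\|\mu_\ell-R\mu_\ell\|_1^2.
$$

After $n$ steps, the residual time is $\pm r$ plus an integer combination of the $m_i$ with coefficients at most $n$ in absolute value. So $\mu_n$ has $O(n^3)$ atoms and $H(\mu_n)=O(\log n)$. By Cauchy–Schwarz,

$$
\sum_{\ell<n}\|\mu_\ell-R\mu_\ell\|_1=o(n),\tag{10}
$$

uniformly in the initial state.

Let $N_{ij}$ be the expected number of states of the form $(i,j,\cdot)$ among the first $n$. By (10), $N_{ij}=N_{kj}+o(n)$.

For fixed $i,j$, put $f(i,j,r)=-r$, $f(j,i,r)=r$, and $f=0$ elsewhere. By (1), $f\circ S-f$ equals $m_i$ on $(i,j,\cdot)$, equals $-m_j$ on $(j,i,\cdot)$, and vanishes elsewhere. Also $\|S\mu_\ell-\mu_{\ell+1}\|_1=\frac12\|\mu_\ell-R\mu_\ell\|_1$. Summing over $\ell$ and using (10) gives $m_iN_{ij}-m_jN_{ji}=o(n)$.

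The six ratios $N_{ij}/m_j$ thus agree up to $o(n)$. The expected fraction of completions at ONU $i$ converges, uniformly in the initial state, to

$$
\frac{m_j+m_k}{2(m_1+m_2+m_3)}.
$$

Divide the completions into blocks of a fixed large size. Azuma's inequality, applied to the block counts minus their conditional means, shows that any fixed deviation from these fractions has probability exponentially small in $n$. For large $t$, the number of completions by time $t$ lies between two positive multiples of $t$. A union bound and (8) give the result. ∎

## 6. Evaluation

The values below are computed from (5) and (7). They are exact thresholds for Poisson traffic satisfying (H1).

### 6.1 Impact of the grants

Take no overhead and two saturated neighbours.

| Grants $(d_1,d_2,d_3)$ | Types, up to scale | Periodic $c$ | Random $\bar c$ |
|---|---|---|---|
| $(8,8,8)$ | $(1,1,1)$ | 0.667 | 0.667 |
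| $(8.1,8,8)$ | $(1,1,1)$, $(2,1,1)$ | 0.505 | 0.669 |
| $(1,8,8)$ | $(1,1,1)$, $(0,1,1)$ | 0.118 | 0.200 |
| $(20,11,4)$ | $(5,3,1)$, $(15,8,3)$ | 0.863 | 0.872 |
| $(\tau^2,\tau,1)$ | $(\tau^2,\tau,1)$ | 0.839 | 0.839 |

In the last row $\tau$ is the real root of $\tau^3=\tau^2+\tau+1$, and the algorithm never stops.

The first two rows show that raising an ONU's grant from 8 μs to 8.1 μs removes almost a quarter of its capacity. In the new pattern the wavelengths switch almost together. ONU 1 finishes just after the other attended ONU and then waits for nearly a whole visit.

### 6.2 Impact of the neighbours

Let all three ONUs have the same grant $d$ and overhead $\Delta$, with $d<\Delta$. Under periodic polling,

$$
c_{\text{saturated}}=\frac{2d}{3d+3\Delta},\qquad c_{\text{silent}}=\frac{2d}{d+4\Delta}.
$$

If $d<\Delta/2$, the second value is smaller. At loads between the two, ONU 1 is stable when both neighbours overload the network and unstable when they send nothing. The exact system thus lacks the monotonicity on which local stability arguments for polling systems usually rest.

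## 7. Conclusion

With three ONUs and two wavelengths, the capacity of an ONU whose neighbours are saturated or silent can be determined exactly. Under periodic polling it has no closed form, and for almost all visit times it is strictly below the capacity under random polling. The explicit conditions known for grant limits alone, or for server limits alone, therefore have no counterpart of the same kind when both are present. Random choice of the next ONU restores a simple formula in this example.

The analysis depends on the neighbours' visit times being constant. It does not give the rest of the stability region, where several queues empty repeatedly, and it does not address the accuracy of the large system approximation in [1]. With two wavelengths and more ONUs, the cut of Step 2 still applies when one visit time exceeds the sum of all the others. A counterpart of Step 1 for those networks remains to be found.

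## References

[1] N. Antunes, C. Fricker, P. Robert and J. Roberts. Traffic capacity of large WDM passive optical networks. arXiv:1002.2385, 2010.

[2] N. Antunes, C. Fricker, P. Robert and J. Roberts. Upstream traffic capacity of a WDM EPON under online GATE-driven scheduling. arXiv:1002.2384, 2010.

[3] C. Fricker and M. R. Jaibi. Stability of multi-server polling models. INRIA research report, 1998.

[4] S. C. Borst and R. D. van der Mei. Waiting-time approximations for multiple-server polling systems. *Performance Evaluation* 31, 1998.

[5] D. Down. On the stability of polling models with multiple servers. *J. Appl. Probab.* 35, 1998.

[6] I. M. MacPhee, M. V. Menshikov, S. Popov and S. Volkov. Periodicity in the transient regime of exhaustive polling systems. *Ann. Appl. Probab.* 16, 2006.

[7] F. Fernandes and B. Pires. A switched server system semi-conjugate to a minimal interval exchange. arXiv:1903.00806.

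[8] P. Arnoux and G. Rauzy. Représentation géométrique de suites de complexité $2n+1$. *Bull. Soc. Math. France* 119, 1991.

[9] P. Arnoux and Š. Starosta. The Rauzy gasket. In *Further Developments in Fractals and Related Fields*, Birkhäuser, 2013.

[10] R. DeLeo and I. A. Dynnikov. Geometry of plane sections of the infinite regular skew polyhedron $\{4,6\,|\,4\}$. *Geom. Dedicata* 138, 2009.

[11] I. Dynnikov, P. Hubert and A. Skripchenko. Dynamical systems around the Rauzy gasket and their ergodic properties. arXiv:2011.15043.

[12] P. Hubert and O. Paris-Romaskevich. Triangle tiling billiards and the exceptional family of their escaping trajectories: circumcenters and Rauzy gasket. arXiv:1804.00181.

[13] R. Gutiérrez-Romo and C. Matheus. Lower bounds on the dimension of the Rauzy gasket. *Bull. Soc. Math. France* 148, 2020; arXiv:1902.04516, Theorem 1.2.

[14] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.

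[15] L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140, 1994.

[16] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[17] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

[18] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.
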